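# Mirror Geometry with Unknown Links and Unknown Coordinates: Ridge Smoothness, Randomized Averaging, and Black-Box Optimization Below $\varepsilon^{-2}$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, minimizing a nonsmooth convex function to accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ subgradient queries in the worst case. The standard ways around this bound ask the user to supply structure, such as a proximal map, a saddle representation or a matching mirror potential. This paper shows that separable structure helps even when the algorithm cannot see it. We consider convex objectives that are smooth relative to a ridge potential $\sum_j\phi_j(\langle v_j,x\rangle)$ whose links, directions and number of terms are all unknown. The class contains $\ell_1$ regression, support vector machines and total variation, as well as Euler and Tsallis geometries in arbitrary hidden coordinates.

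A randomized form of dual averaging reaches accuracy $\varepsilon$ on this class with $O(\varepsilon^{-3/2}\sqrt{\ln(1/\varepsilon)})$ subgradient queries, in every dimension. The queries occupy $O(\varepsilon^{-1}\ln(1/\varepsilon))$ parallel rounds. This round complexity is optimal up to the logarithm and matches Nesterov's smoothing method, which has to be given the structure.

By duality, a smooth convex function can be minimized over any zonoid to error $\widetilde O(T^{-4/3})$ with $T$ calls to a linear optimization oracle. The Frank–Wolfe rate $1/T$ is therefore not optimal on these sets.

## 1 Introduction

Mirror descent is fast when its potential fits the objective. If $F-f$ is convex, mirror descent with potential $F$ minimizes $f$ at rate $1/T$, even when $f$ has unbounded Euclidean curvature [2, 3]. Cichocki [1] develops this principle for the separable potentials generated by the three-parameter Euler logarithm, and records two limitations. The link must be selected by the user, and learning it is left open. A separable potential also acts on the given coordinates, so no advantage is claimed when curvature is correlated across coordinates.

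Many nonsmooth objectives of machine learning are separable, but in coordinates defined by the data. They are *ridge sums*
$$F(x)=\sum_j\phi_j(\langle v_j,x\rangle),\tag{1}$$
with scalar convex potentials $\phi_j$ and nondecreasing links $\phi_j'$. When the $v_j$ and $\phi_j$ are known, smoothing gives accuracy $\varepsilon$ in order $1/\varepsilon$ iterations [4]. When only subgradients of the sum are available, the standard guarantee is $\varepsilon^{-2}$. That bound is optimal for general Lipschitz convex functions [5], but its proof uses a maximum of linear forms, which is not of the form (1).

**Purpose of the paper.** We ask whether an algorithm can profit from a mirror geometry when it knows neither the links nor the coordinates in which the geometry is separable. It can. We know of no earlier dimension-free black-box bound below $\varepsilon^{-2}$, even for a $1$-Lipschitz function $\|Ax-b\|_1$ on the Euclidean unit ball.

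**Contributions.**

1. **A black-box rate beyond $T^{-1/2}$.** One algorithm minimizes every function that is smooth relative to an unknown ridge sum at rate $\widetilde O(T^{-2/3})$. With a strongly convex regularizer the rate is $\widetilde O(T^{-4/3})$ (Theorem 1, Corollary 1). All queries are feasible, and the bounds involve neither the dimension nor the number of terms.
2. **Faster linear-oracle optimization on zonoids.** The error $\widetilde O(T^{-4/3})$ holds on every zonoid, with no assumption on its faces or on the location of the optimum (Theorem 2).
3. **The optimal number of rounds.** The parallel complexity of the class is $\widetilde\Theta(1/\varepsilon)$ (Corollary 1, Theorem 3). For general Lipschitz functions in high dimension it is $\Theta(\varepsilon^{-2})$, even with polynomially many queries per round [6, 7].

**Relation to earlier work.** Table 1 lists the main guarantees available for (1).

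*Table 1. Minimizing a $1$-Lipschitz ridge sum on the unit ball of $\mathbb R^d$. Logarithmic factors are omitted.*

| Method | Access | Queries | Rounds |
|---|---|---|---|
| Subgradient method [5] | black box | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Cutting planes [5] | black box | $d$ | $d$ |
| Randomized smoothing [8] | black box | $\varepsilon^{-2}+d^{1/4}\varepsilon^{-1}$ | $d^{1/4}\varepsilon^{-1}$ |
| Highly parallel acceleration [7] | black box | $\mathrm{poly}(d,1/\varepsilon)$ | $d^{1/3}\varepsilon^{-2/3}$ |
| Nesterov's smoothing [4] | $v_j,\phi_j$ known | $\varepsilon^{-1}$ matrix products | $\varepsilon^{-1}$ |
| **Algorithm 1** | black box | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ |

The closest method is that of Duchi, Bartlett and Wainwright [8], who accelerate an isotropically smoothed objective. Diakonikolas and Guzmán [9] replace its dependence on dimension by the Gaussian width of a set of subgradients. That width is still of order $\sqrt d$ for $\|x\|_1/\sqrt d$. Guarantees for unknown piecewise-smooth functions [10] depend on the number of pieces, which can be exponential here. Gradient sliding [11] needs separate oracles and keeps the $\varepsilon^{-2}$ subgradient count. For regularized support vector machines, the $1/T$ rate of the standard bundle methods is tight, and the faster method of [12] uses the structure explicitly.

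Existing ways of adapting the geometry choose among quadratic potentials [13, 14] or from a finite known portfolio [1, 15].

Our outer scheme is standard accelerated dual averaging [4, 16], and averaging subgradients at perturbed points is the idea of [8]. Perturbations built from past data also appear in online learning [17]. The new step is to place all queries of a round on a single segment, directed along a randomly signed sum of past steps.

**How the paper is organized.** Section 2 defines the function class, and Section 3 gives the algorithm and the main theorem. Section 4 treats zonoids, Section 5 gives the lower bound, and Section 6 states the limits of the results. Three proofs are deferred to Appendix A.

**Notation and scope.** The set $K\subseteq\mathbb R^d$ is closed and convex, and $\|\cdot\|$ is any norm. The oracle returns a fixed selection $g(x)$ of subgradients of a convex function $f$, and
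$$D_f(y\Vert x)=f(y)-f(x)-\langle g(x),y-x\rangle .$$
A *round* is a set of queries chosen before any of them is answered. We write $N$ for the number of rounds and $T$ for the total number of queries. The symbol $[p,q]$ denotes the closed interval between $p$ and $q$, in either order. We set $0/0=0$, and $\widetilde O$ hides powers of $\ln T$ only.

## 2 Ridge geometry and its size

> **This section at a glance.**
> **Question.** Which objectives are covered?
> **Key idea.** A link is a measure on the line, so a ridge sum is a measure on hyperplanes. Its Bregman divergence charges a step for each hyperplane that the step crosses.
> **Remember.** One number $G$ summarizes the geometry. For $\|Ax-b\|_1$ it is the Lipschitz constant, up to a factor $\sqrt{2\pi}$.

**Definition 1 (Ridge smoothness).** A *ridge geometry* is a $\sigma$-finite measure $\rho$ on pairs $(v,c)\in\mathbb R^d\times\mathbb R$. Its divergence is
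$$D_\rho(y\Vert x)=\int|\langle v,y\rangle-c|\;\mathbf 1\{c\in[\langle v,x\rangle,\langle v,y\rangle]\}\,d\rho(v,c).\tag{2}$$
It has *size at most* $G$ if every square-integrable random vector $W$ satisfies
$$\int\big(\mathbb E\langle v,W\rangle^2\big)^{1/2}d\rho(v,c)\le G\,\big(\mathbb E\|W\|^2\big)^{1/2}.\tag{3}$$
A convex function $f$ is *$(G,L)$-ridge-smooth* on $K$ if, for some $\rho$ of size at most $G$,
$$D_f(y\Vert x)\le D_\rho(y\Vert x)+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in K.\tag{4}$$

The measure $\rho$ is used only in the analysis. The next lemma derives (4) from ordinary relative smoothness.

**Lemma 1 (Relative smoothness implies ridge smoothness).** *Let $F$ be as in (1), with each $\phi_j:\mathbb R\to\mathbb R$ convex. Let $o_j$ be the mass that the Stieltjes measure $d\phi_j'$ gives to $\{\langle v_j,x\rangle:x\in K\}$. Let $h$ be differentiable with $D_h(y\Vert x)\le\frac L2\|y-x\|^2$. If $f$ and $F+h-f$ are convex on $\mathbb R^d$, then $f$ is $(G,L)$-ridge-smooth on $K$ for every subgradient selection. One may take:*

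*(i) for any norm, $\;G^2=\big(\sum_jo_j\big)\sup_{\|x\|\le1}\sum_jo_j\langle v_j,x\rangle^2$;*

*(ii) for the Euclidean norm, $\;G=\sqrt{\pi/2}\,\sup_{\|x\|_2\le1}\sum_jo_j|\langle v_j,x\rangle|$.*

*The sums may be replaced by integrals, provided that $F$ is finite.*

*The proof is given in Appendix A.*

**Examples.** The norm is Euclidean in all of them.

- *$\ell_1$ regression.* For $f(x)=\|Ax-b\|_1$ we have $o_j\le2$, so $G=\sqrt{2\pi}\,\|A\|_{2\to1}$ is valid. The operator norm $\|A\|_{2\to1}$ is the Lipschitz constant of $f$ on $\mathbb R^d$.
- *Hinge and quantile losses.* For an average over $n$ examples, $o_j\le1/n$ and $G^2=\|\frac1n\sum_jv_jv_j^T\|_{\rm op}$ is valid. The individual norms $\|v_j\|$ do not enter.
- *Group penalties and isotropic total variation.* These are ridge integrals, because $\|Bx\|_2=\sqrt{\pi/2}\,\mathbb E|\langle Y,Bx\rangle|$ for a standard Gaussian vector $Y$.
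- *Euler geometries in hidden coordinates.* Let $\psi_{a,b,\lambda,\varrho}(w)=\int_0^{|w|}[\log_{a,b,\lambda}(\varrho+s)-\log_{a,b,\lambda}(\varrho)]\,ds$ be the signed potential of [1]. Let $F$ be an average of $n$ such terms, each with its own parameters, applied to affine forms bounded by $r$ on $K$. Then
$$o_j\le\tfrac2n\,[\log_{a,b,\lambda}(\varrho+r)-\log_{a,b,\lambda}(\varrho)].$$
For $a=0<b<1$ this is at most $2r^b/(nb)$ for every shift $\varrho$, although the curvature is unbounded as $\varrho\downarrow0$.

In each case the lemma also covers every convex $f$ for which $F-f$ is convex. Such an $f$ need not be a ridge sum itself.

## 3 Dual averaging with randomly perturbed averaging weights

> **This section at a glance.**
> **Question.** How can kinks be smoothed when their directions are unknown?
> **Key idea.** One segment crosses many hyperplanes at once, and $m$ equally spaced queries on it divide each jump into $m$ parts. A randomly signed sum of past steps gives the segment a suitable length in every hidden direction.
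> **Remember.** The error is of order $\ln N/N+1/(m\sqrt N)$. Independent sampling would give $1/\sqrt{mN}$ for the second term.

### 3.1 The algorithm

We minimize $f+\Psi$ over $K$, where $\Psi$ is known and $\gamma$-strongly convex for some $\gamma\ge0$. The choice $\Psi=0$ is allowed. A known $1$-strongly convex regularizer $\mathcal R$ has minimum value $0$ on $K$. Both functions are closed and may take the value $+\infty$, provided that their domains meet in $K$. Put
$$A_t=\frac{t(t+1)}2,\qquad s_i=\frac{2i-m-1}{3m}\quad(i=1,\dots,m).$$
The nodes $s_i$ sum to zero, lie in $[-\frac13,\frac13]$ and have spacing $2/(3m)$.

---

**Algorithm 1. ScanDA: dual averaging with one line scan per round**

**Input:** oracle $g$; $K,\Psi,\mathcal R$; weight $\beta>0$; number of rounds $N$; queries per round $m$.
**Output:** a point $\bar x\in K$.

1. Set $z_1=\arg\min_K\mathcal R$ and $S_0=\xi_0=0$.
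2. For $t=1,\dots,N$:
   - Query the points $y_t^i=(S_{t-1}+tz_t+s_i\xi_{t-1})/A_t$ for $i=1,\dots,m$, and set $\bar g_t=\frac1m\sum_ig(y_t^i)$.
   - Set $z_{t+1}=\arg\min_{z\in K}\{\sum_{k\le t}k\langle\bar g_k,z\rangle+A_t\Psi(z)+\beta\mathcal R(z)\}$ and $w_t=t(z_{t+1}-z_t)$.
   - If $t=1$, set $\zeta_t=0$. Otherwise draw a fresh uniform sign $\zeta_t\in\{-1,1\}$.
   - Set $S_t=S_{t-1}+tz_{t+1}$ and $\xi_t=\xi_{t-1}+\zeta_tw_t$.
3. Return $\bar x=S_N/A_N$.

**Guarantee:** Theorem 1, with $T=Nm$ queries.

---

The method stores a constant number of vectors and uses one random bit per round. In a hidden direction $v$, the projection $\langle v,\xi_t\rangle$ has typical size $(\sum_{k\le t}\langle v,w_k\rangle^2)^{1/2}$. This is an AdaGrad-type scale [13] for a feature that the algorithm never sees.

For the analysis, define $x_t^i=(S_t+s_i\xi_t)/A_t$. With $A_0x_0^i=0$,
$$A_tx_t^i=A_{t-1}x_{t-1}^i+tz_{t+1}+s_i\zeta_tw_t,\qquad A_t(x_t^i-y_t^i)=(1+s_i\zeta_t)\,w_t.\tag{5}$$

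**Lemma 2 (Feasibility).** *All points $x_t^i$ and $y_t^i$ lie in $K$, and $\bar x=\frac1m\sum_ix_N^i$.*

*Proof.* Expand $A_tx_t^i$ in $z_1,\dots,z_{t+1}$. The coefficients sum to $A_t$. The coefficient of $z_1$ is zero because $\zeta_1=0$, and that of $z_{t+1}$ is $t(1+s_i\zeta_t)>0$. For $1\le k<t$, the coefficient of $z_{k+1}$ is
$$k(1+s_i\zeta_k)-(k+1)s_i\zeta_{k+1}\ge k-\tfrac13(2k+1)\ge0 .$$
Hence $x_t^i\in K$, and so $y_t^i=(A_{t-1}x_{t-1}^i+tz_t)/A_t\in K$. The last claim follows from $\sum_is_i=0$. ∎

### 3.2 The cost of one hidden hyperplane

The first estimate says that a short step carries only a few of the $m$ points across a given hyperplane.

**Lemma 3 (Counting crossings).** *For all real $c_0,p,q$,*
$$\frac1m\sum_{i=1}^m|p|\;\mathbf 1\big\{|c_0+s_iq|\le\tfrac43|p|\big\}\le\frac{|p|}m+\frac{5p^2}{|p|+|q|}.$$

*Proof.* If $|q|\le4|p|$, the last term alone is at least $|p|$. Otherwise the points $c_0+s_iq$ have spacing $2|q|/(3m)>0$. An interval of length $8|p|/3$ therefore contains at most $1+4m|p|/|q|$ of them. The left side is then at most $|p|/m+4p^2/|q|$, and $4/|q|\le5/(|p|+|q|)$. ∎

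The second term is large when the segment is short in direction $v$ compared with the step. The steps depend on the earlier signs, so the objective can try to produce long steps at exactly those times. The next lemma shows that this costs only a logarithm.

**Lemma 4 (The scan direction is rarely short).** *Let $N\ge2$, and let each $p_t$ be a real function of $\zeta_1,\dots,\zeta_{t-1}$. Put $q_t=\sum_{k\le t}\zeta_kp_k$ and $\sigma^2=\sum_{t\le N}\mathbb Ep_t^2$. Then*
$$\mathbb E\sum_{t=1}^N\frac{p_t^2}{|p_t|+|q_{t-1}|}\le10\,\sigma\ln(1+N).$$

*The proof is given in Appendix A.*

### 3.3 The main theorem

The subgradients of round $t$ define an affine minorant of $f$:
$$\ell_t=\frac1m\sum_i\ell_t^i,\qquad \ell_t^i(u)=f(y_t^i)+\langle g(y_t^i),u-y_t^i\rangle .$$
Put
$$V_t=\min_{u\in K}\Big\{\sum_{k\le t}k\,(\ell_k+\Psi)(u)+\beta\mathcal R(u)\Big\}.$$
This minimum is attained at $z_{t+1}$, and $V_0=0$.

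**Theorem 1 (Black-box acceleration under ridge smoothness).** *Let $f$ be $(G,L)$-ridge-smooth on $K$. Let $N\ge2$, $m\ge1$ and $\beta\ge\max\{8L,\gamma\}$ with $\beta>0$, and put*
$$\Gamma=\ln(1+N)+\frac{\sqrt N}m .$$
*Then Algorithm 1 satisfies*
$$\mathbb E\big[A_N\,(f+\Psi)(\bar x)-V_N\big]\le\frac{9000\,\Gamma^2G^2}{\gamma+\beta/N^2}.\tag{6}$$
*In particular, for every $u\in K$ at which $\Psi$ and $\mathcal R$ are finite,*
$$\mathbb E\,(f+\Psi)(\bar x)-(f+\Psi)(u)\le\frac2{N^2}\Big[\beta\mathcal R(u)+\frac{9000\,\Gamma^2G^2}{\gamma+\beta/N^2}\Big].\tag{7}$$

*Proof.* Every random quantity is a function of finitely many signs, so all expectations exist.

*Step 1: from function values to minorants.* By definition, $f(x_t^i)=\ell_t^i(x_t^i)+D_f(x_t^i\Vert y_t^i)$. The function $\ell_t^i$ is affine and lies below $f$ on $K$, so (5) and Lemma 2 give
$$A_tf(x_t^i)\le A_{t-1}f(x_{t-1}^i)+t\,\ell_t^i(z_{t+1})+s_i\zeta_t\langle g(y_t^i),w_t\rangle+A_tD_f(x_t^i\Vert y_t^i).$$
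The vectors $y_t^i$ and $w_t$ are determined before $\zeta_t$ is drawn, so the term containing $\zeta_t$ has mean zero. Sum over $t$ and average over $i$. Convexity gives $f(\bar x)\le\frac1m\sum_if(x_N^i)$ and $A_N\Psi(\bar x)\le\sum_tt\,\Psi(z_{t+1})$. Therefore
$$\mathbb E\,A_N(f+\Psi)(\bar x)\le\mathbb E\sum_tt\,(\ell_t+\Psi)(z_{t+1})+\mathbb E\sum_tE_t,\qquad E_t=\frac{A_t}m\sum_iD_f(x_t^i\Vert y_t^i).\tag{8}$$

*Step 2: dual averaging.* The objective defining $V_{t-1}$ is $(\beta+\gamma A_{t-1})$-strongly convex and is minimized at $z_t$. Evaluating it at $z_{t+1}$ gives
$$V_t\ge V_{t-1}+t\,(\ell_t+\Psi)(z_{t+1})+\frac{\beta+\gamma A_{t-1}}{2t^2}\,\|w_t\|^2.\tag{9}$$

*Step 3: the Bregman errors.* Apply (4) to $E_t$. By (5), $A_t\|x_t^i-y_t^i\|\le\frac43\|w_t\|$. The quadratic part of (4) therefore contributes at most
$$\frac{8L}{9A_t}\|w_t\|^2\le\frac{2L}{t^2}\|w_t\|^2 .$$

For the ridge part, fix $(v,c)$ and put $p_t=\langle v,w_t\rangle$ and $q_t=\langle v,\xi_t\rangle$. Then
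$$A_t(\langle v,y_t^i\rangle-c)=c_0+s_iq_{t-1},\qquad A_t|\langle v,x_t^i-y_t^i\rangle|\le\tfrac43|p_t|,$$
where $c_0$ does not depend on $i$. If $c$ lies between $\langle v,y_t^i\rangle$ and $\langle v,x_t^i\rangle$, then its distance to each of them is at most $4|p_t|/(3A_t)$. Hence $A_t$ times the integrand of $D_\rho(x_t^i\Vert y_t^i)$ is at most
$$\tfrac43|p_t|\;\mathbf 1\big\{|c_0+s_iq_{t-1}|\le\tfrac43|p_t|\big\}.$$

Average over $i$ using Lemma 3, and then sum over $t$ using Lemma 4. With $\sigma(v)^2=\sum_t\mathbb E\langle v,w_t\rangle^2$, Cauchy–Schwarz gives $\sum_t\mathbb E|p_t|\le\sqrt N\,\sigma(v)$. The expected total contribution of $(v,c)$ is thus at most
$$\tfrac43\,\sigma(v)\Big[\frac{\sqrt N}m+50\ln(1+N)\Big]\le67\,\Gamma\sigma(v).$$

Let $Q=\sum_t\mathbb E\|w_t\|^2$. Apply (3) to $W=\sqrt N\,w_\tau$, where $\tau$ is an independent uniform index in $\{1,\dots,N\}$. This gives $\int\sigma(v)\,d\rho\le G\sqrt Q$, and so
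$$\mathbb E\sum_tE_t\le67\,\Gamma G\sqrt Q+\mathbb E\sum_t\frac{2L}{t^2}\|w_t\|^2.\tag{10}$$

*Step 4: combination.* Since $\beta\ge8L$,
$$\frac{\beta+\gamma A_{t-1}}{2t^2}-\frac{2L}{t^2}\ge\frac\beta{4t^2}+\frac{\gamma(t-1)}{4t}\ge\frac18\Big(\gamma+\frac\beta{N^2}\Big).$$
For $t=1$ the last inequality uses $\beta\ge\gamma$. By (8)–(10), the left side of (6) is at most
$$67\,\Gamma G\sqrt Q-\frac18\Big(\gamma+\frac\beta{N^2}\Big)Q\le\frac{2\cdot67^2\,\Gamma^2G^2}{\gamma+\beta/N^2}.$$
This proves (6). Inequality (7) follows from $V_N\le A_N(f+\Psi)(u)+\beta\mathcal R(u)$ and $A_N\ge N^2/2$. ∎

**Corollary 1 (Query and round complexity).** *Let $f$ be $(G,L)$-ridge-smooth with $G>0$. Let $u$ minimize $f+\Psi$ on $K$, with $\mathcal R(u)\le R$ for some $R>0$.*

*(i) For $\beta=8L+100\,\Gamma GN/\sqrt R$ and $\gamma=0$, the expected error is at most*
$$\boxed{\;\frac{16LR}{N^2}+380\,G\sqrt R\,\Big(\frac{\ln(1+N)}N+\frac1{m\sqrt N}\Big).\;}$$

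*(ii) Let $L=0$ and $k=G\sqrt R/\varepsilon\ge2$. Expected error $\varepsilon$ is reached with $O(k^{3/2}\sqrt{\ln k})$ queries in $O(k\ln k)$ rounds.*

*(iii) Let $L=0$, $\beta=\gamma>0$ and $m=\lceil\sqrt N\rceil$. After $T=Nm$ queries the expected error is*
$$O\Big(\frac{\gamma R+G^2\ln^2T/\gamma}{T^{4/3}}\Big).$$

*Proof.* For (i), substitute $\beta$ into (7). The first term becomes at most $16LR/N^2+200\,\Gamma G\sqrt R/N$, and the second is at most $180\,\Gamma G\sqrt R/N$.

For (ii), take $N=\lceil Ck\ln k\rceil$ and $m=\lceil Ck/\sqrt N\rceil$ with a large absolute constant $C$. The bound in (i) is then at most $\varepsilon$, and $Nm\le N+Ck\sqrt N$.

For (iii), use (7) with $\Gamma\le1+\ln(1+N)$ and $T\le2N^{3/2}$. ∎

**Remark 1 (Interpretation and potential use).** Mirror descent with a known ridge potential has error $D_F(u\Vert z_1)/N$, which is at most $G\sqrt{2R}/N$. Up to a logarithm, Algorithm 1 attains this worst-case rate per round without knowing $F$. The regularizer $\mathcal R$ only has to fit the feasible set. On the simplex it may be a normalized Euler potential, and $R$ is then the radius-to-modulus ratio studied in [1].

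**Remark 2 (A certificate).** Suppose that function values are also available and that $\mathcal R\le R$ on $K$. Then $(f+\Psi)(\bar x)-(V_N-\beta R)/A_N$ is a computable upper bound on the error of the run. It is valid for every convex $f$. Under ridge smoothness, (6) shows that its expectation obeys the bounds of Corollary 1.

## 4 Linear optimization oracles on zonoids

> **This section at a glance.**
> **Question.** Is the Frank–Wolfe rate optimal on an unknown zonoid?
> **Key idea.** The support function of a zonoid is a ridge integral, and the linear optimization oracle returns its subgradients.
> **Remember.** The error is $\widetilde O(T^{-4/3})$, and the set enters only through its diameter.

A *zonoid* is a compact convex set $Z\subset\mathbb R^d$ whose support function has the form
$$f(x)=\max_{p\in Z}\langle p,x\rangle=\langle p_c,x\rangle+\int\max\{\langle v,x\rangle,0\}\,d\nu(v),\tag{11}$$
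for a point $p_c$ and a finite measure $\nu$ on the sphere. Examples include all affine images of cubes and the base polytopes of graph cut functions.

The Frank–Wolfe method has error $O(\Lambda D^2/T)$ for a $\Lambda$-smooth objective on a set of diameter $D$. On a high-dimensional simplex, no convex combination of $T$ oracle outputs does better [18]. The standard faster rates need additional curvature or a condition number of the polytope [19, 20]. The next theorem needs neither. Its proof uses the familiar duality between subgradient and conditional gradient methods [21].

**Theorem 2 (Beyond the Frank–Wolfe rate).** *Let $Z$ be a zonoid of Euclidean diameter $D$, given by one of its points and an oracle $g(x)\in\arg\max_{p\in Z}\langle p,x\rangle$. Let $J:\mathbb R^d\to\mathbb R$ be convex with $\Lambda$-Lipschitz gradient. For $N\ge2$ and $m\ge1$, a randomized algorithm uses $Nm+1$ oracle calls and $N+2$ gradients of $J$, and returns a convex combination $\bar p$ of oracle outputs with*
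$$\mathbb EJ(\bar p)-\min_ZJ\le\frac{3\cdot10^4\,\Gamma^2\Lambda D^2}{N^2}.$$
*For $m=\lceil\sqrt N\rceil$ this is $O(\Lambda D^2\,T^{-4/3}\ln^2T)$.*

*Proof.* The width of $Z$ in a unit direction $x$ is $f(x)+f(-x)=\int|\langle v,x\rangle|\,d\nu$, which is at most $D$. By Lemma 1(ii), $f$ is $(G,0)$-ridge-smooth on $K=\mathbb R^d$ with $G=\sqrt{\pi/2}\,D$.

Let $p^*$ minimize $J$ on $Z$, let $p\in Z$ be the given point, and put $p_0=g(-\nabla J(p))$. Smoothness, the choice of $p_0$ and convexity give
$$J(p_0)\le J(p)+\langle\nabla J(p),p^*-p\rangle+\tfrac12\Lambda D^2\le J(p^*)+\tfrac12\Lambda D^2.$$

Let $\Psi(x)=J^*(-x)$, where $J^*$ is the convex conjugate. Then $\Psi$ is $\gamma$-strongly convex with $\gamma=1/\Lambda$. For every $q$,
$$\min_x\{\langle q,x\rangle+\Psi(x)\}=-J(q),\qquad\text{attained at }x=-\nabla J(q).\tag{12}$$
Run Algorithm 1 with $\beta=\gamma$ and $\beta\mathcal R(x)=\Psi(x)+\langle p_0,x\rangle+J(p_0)$. This $\mathcal R$ is $1$-strongly convex, and its minimum is $0$ by (12). The dual averaging step becomes
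$$z_{t+1}=-\nabla J(\bar p_t),\qquad\bar p_t=\frac{p_0+\sum_{k\le t}k\,\bar g_k}{1+A_t}\in Z,$$
so $J^*$ is never evaluated. Return $\bar p=\bar p_N$.

Since $f(y)=\langle g(y),y\rangle$, we have $\ell_t(u)=\langle\bar g_t,u\rangle$. By (12),
$$V_N=J(p_0)-(1+A_N)J(\bar p),\qquad (f+\Psi)(\bar x)\ge\langle p^*,\bar x\rangle+\Psi(\bar x)\ge-J(p^*).$$
Inequality (6) now gives
$$(1+A_N)\,\mathbb E[J(\bar p)-J(p^*)]\le J(p_0)-J(p^*)+9000\,\Gamma^2G^2\Lambda\le\big(\tfrac12+4500\pi\,\Gamma^2\big)\Lambda D^2.$$
Divide by $1+A_N\ge N^2/2$ and use $\Gamma\ge1$. ∎

The resulting algorithm uses neither $\Lambda$ nor $D$, and it has no step size to tune.

## 5 The number of rounds is optimal

> **This section at a glance.**
> **Question.** Would more queries per round help further?
> **Key idea.** A randomly rotated chain of hinges reveals one direction per round.
> **Remember.** Order $G/\varepsilon$ rounds are necessary, even for an exact sum of hinge functions.

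The construction is the classical chain, with the dead zones that Woodworth and Srebro [22] use against randomized algorithms. We include it to verify that it lies in our class.

**Theorem 3 (Lower bound).** *Let $N,T\ge1$, $G>0$, $n=N+1$ and $d\ge n+32n^3\ln(4n(T+1))$. Consider a randomized algorithm that makes at most $T$ value-and-subgradient queries in the Euclidean unit ball, in $N$ rounds, and returns a point of the ball. There is a $(G,0)$-ridge-smooth sum of $n$ hinge functions on which its expected error is at least*
$$\frac{G}{8(N+1)}.$$

*The proof is given in Appendix A.*

Together with Corollary 1(ii), this determines the dimension-free round complexity up to one logarithmic factor.

## 6 Limits of the results and open questions

The guarantees hold in expectation and use exact subgradients. Corollary 1(i) needs upper bounds on $G$, $L$ and $R$ to set $\beta$. The numerical constants have not been optimized, and no empirical claim is made. Three questions remain open.

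- *The exact query exponent.* The optimal dimension-free number of queries lies between $\varepsilon^{-1}$ and $\varepsilon^{-3/2}\sqrt{\ln(1/\varepsilon)}$. We do not claim that $3/2$ is optimal.
- *Determinism.* The random signs are essential to Lemma 4. We do not know whether a deterministic method can improve on $\varepsilon^{-2}$.
- *Potentials of several variables.* The analysis counts crossings of hyperplanes. It does not cover sums of arbitrary convex functions of several linear forms, or general spectral potentials.

## 7 Conclusions

**A geometry can help without being identified.** Algorithm 1 estimates no link and no direction. It perturbs its averaging weights along one random line, and this smooths every hidden feature at the scale on which the iterates move in that feature.

**Sums are easier than maxima.** The $\varepsilon^{-2}$ barrier of nonsmooth optimization does not apply to ridge sums, or to functions that are smooth relative to them. In the black-box model they need only about $\varepsilon^{-3/2}$ queries and $\varepsilon^{-1}$ rounds, and the second exponent is optimal.

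## Appendix A. Proofs of results in the main text

**Proof of Lemma 1.** Fix $x,y\in K$, and write $f'(x;w)$ for the one-sided directional derivative. For a function $P$ with such derivatives, put
$$\overline D_P=P(y)-P(x)+P'(x;x-y).$$
This expression is linear in $P$. It is nonnegative for convex $P$, because $P(y)-P(x)\ge P'(x;y-x)\ge-P'(x;x-y)$.

Since $\langle g(x),x-y\rangle\le f'(x;x-y)$ and $F+h-f$ is convex,
$$D_f(y\Vert x)\le\overline D_f\le\overline D_F+D_h(y\Vert x).$$
For a scalar convex function $\phi$, Fubini's theorem gives
$$\phi(q)-\phi(p)+\phi'(p;p-q)=\int_{[p,q]}|q-c|\,d\phi'(c).$$
Hence $\overline D_F=D_\rho(y\Vert x)$ for $\rho=\sum_j\delta_{v_j}\otimes d\phi_j'$, where $d\phi_j'$ is restricted to $\{\langle v_j,z\rangle:z\in K\}$. For integrals over $j$, the directional derivative passes under the integral by monotone convergence of the difference quotients. This proves (4).

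The left side of (3) equals $\sum_jo_j(\mathbb E\langle v_j,W\rangle^2)^{1/2}$. By Cauchy–Schwarz it is at most
$$\Big(\sum_jo_j\Big)^{1/2}\Big(\mathbb E\sum_jo_j\langle v_j,W\rangle^2\Big)^{1/2},$$
which proves (i).

Part (ii) is the Gaussian argument behind the little Grothendieck inequality. Let $Y$ be centered Gaussian with covariance $\mathbb EWW^T$. Then $(\mathbb E\langle v,W\rangle^2)^{1/2}=\sqrt{\pi/2}\,\mathbb E|\langle v,Y\rangle|$ for every $v$. The left side of (3) is therefore at most $G\,\mathbb E\|Y\|_2\le G(\mathbb E\|W\|_2^2)^{1/2}$. ∎

**Proof of Lemma 4.** We may assume $\sigma>0$. Put $\delta=\sigma/N$ and
$$H(q)=(|q|+\delta)\ln(1+|q|/\delta)-|q|.$$
Then $H$ is $C^2$, $H(0)=0$, $H''(q)=1/(|q|+\delta)$ and $H(q)\le|q|\ln(1+|q|/\delta)$.

For $t\ge2$, Taylor's formula gives
$$\mathbb E[H(q_t)-H(q_{t-1})\mid\zeta_1,\dots,\zeta_{t-1}]\ge\frac{p_t^2}{2(|q_{t-1}|+|p_t|+\delta)}.$$
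If $|p_t|\ge\delta$, the right side is at least one quarter of $p_t^2/(|p_t|+|q_{t-1}|)$. If $|p_t|<\delta$, that ratio is at most $\delta$. The term with $t=1$ equals $|p_1|\le\sigma$, and $q_1=0$. Summing over $t$ gives
$$\mathbb E\sum_{t=1}^N\frac{p_t^2}{|p_t|+|q_{t-1}|}\le\sigma+N\delta+4\,\mathbb EH(q_N).$$

Next, $\ln(1+N|q|/\sigma)\le\ln(1+N)+|q|/\sigma$, and $\mathbb Eq_N^2\le\sigma^2$ by orthogonality of martingale increments. Hence $\mathbb EH(q_N)\le\sigma(1+\ln(1+N))$. The total is at most $\sigma(6+4\ln(1+N))$, which is at most $10\,\sigma\ln(1+N)$ for $N\ge2$. ∎

**Proof of Theorem 3.** By scaling, take $G=2$. Let $e_1,\dots,e_n$ be a uniformly random orthonormal system, and put $b=n^{-1/2}$ and $c=b/(2n)$. Define
$$f(x)=\frac1{\sqrt n}\Big[(b-\langle e_1,x\rangle)_++\sum_{k=1}^{n-1}(\langle e_k-e_{k+1},x\rangle-c)_+\Big].$$
The oracle returns $f(x)$ and the sum of the gradients of the strictly positive terms. Here $o_j\le n^{-1/2}$ and $\sum_j\langle v_j,x\rangle^2\le4\|x\|_2^2$, so Lemma 1(i) applies with $G=2$.

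The function $f$ vanishes at the unit vector $b\sum_ke_k$. If $\langle e_n,x\rangle\le c$, then dropping the positive parts and telescoping gives
$$f(x)\ge\frac{b-\langle e_n,x\rangle-(n-1)c}{\sqrt n}\ge\frac1{2n}.\tag{13}$$

Let $f_r$ consist of the first $r$ terms of $f$. It depends only on $e_1,\dots,e_r$. Consider a modified run in which round $r$ is answered with $f_r$, and treat the returned point as a query of round $n$. In this run, a query $x$ of round $r$ depends only on $e_1,\dots,e_{r-1}$ and on the algorithm's randomness.

Given these, each $e_k$ with $k\ge r$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. The standard bound on spherical caps [23] gives
$$\Pr\{|\langle e_k,x\rangle|\ge c/2\}\le2e^{-(d-n)c^2/8}=2e^{-(d-n)/(32n^3)}.$$
There are at most $n(T+1)$ such pairs $(k,x)$. By the choice of $d$, with probability at least $1/2$ none of these events occurs.

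In that case $f=f_r$ near every query of round $r$. By induction on $r$, the true run coincides with the modified run, and its output satisfies (13). The error averaged over the random system is therefore at least $1/(4n)=G/(8(N+1))$. Some fixed system attains at least this value. ∎
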